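\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DLPI}{\ensuremath{\mathrm{DLP}^{<}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\CONP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^P}}
\newcommand{\Pii}{\ensuremath{\Pi_2^P}}
\newcommand{\Del}{\ensuremath{\Delta_2^P}}
\newcommand{\nto}{\nrightarrow}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Sys}{\mathcal S}
\newcommand{\gp}{\mathcal P}

\title{Touretzky's Inheritance Networks Are Polynomially Equivalent\\
to Ground Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

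\begin{document}
\maketitle

\begin{abstract}
The paper determines the computational power of path-based inheritance with
exceptions, for finite networks of IS-A and IS-NOT-A links in which no two
links directly conflict.

Under Touretzky's semantics, such networks (with cycles allowed) and ground
disjunctive logic programs, with or without inheritance, are shown to translate
into each other in polynomial time. Extensions and answer sets correspond one
to one.

On acyclic networks, brave reasoning is proved \Sig-complete, cautious
reasoning \Pii-complete, and directly skeptical reasoning \Del-complete. This
closes the gap left by the \NP-hardness theorem of Selman and Levesque (1989).
The same results hold when Touretzky's on-path preemption is replaced by
off-path preemption.

If instead his double chaining is replaced by upward chaining, which is usually
regarded as the tractable option, all three tasks become \PSPACE-complete on
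acyclic networks.

Consequently, a polynomial-time encoding of Touretzky's semantics in ground
logic programs needs disjunction unless $\NP=\CONP$. For its upward variant,
even disjunction does not suffice unless $\PSPACE=\Sig$.
\end{abstract}

\section{Introduction}

An inheritance network is a graph whose links say that $x$'s are normally
$y$'s, or that they are normally not. It has no connectives and no variables.
Conclusions are drawn by following paths, and more specific information
overrides less specific information. For instance, elephants are gray, royal
elephants are elephants that are not gray, and Clyde is a royal elephant. One
concludes that Clyde is not gray, even if the network also contains the
redundant statement that Clyde is an elephant. Touretzky \cite{tour86} gave
the classical semantics for this kind of reasoning. Its main variants
\cite{tht87} differ in three choices: double or upward chaining of paths,
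on-path or off-path preemption, and a credulous or skeptical treatment of
ambiguity.

How this reasoning relates to general nonmonotonic formalisms is a question as
old as the subject \cite{er83,eth87,horty94}. Buccafurri, Faber and Leone
\cite{bfl02} added inheritance to disjunctive logic programming and proved that
their language \DLPI{} is no harder than plain disjunctive programs. They also
argued, on Touretzky's two basic examples, that it respects his principles. This
leaves two questions. Can disjunctive programs express all of Touretzky's
semantics efficiently? And is so strong a language needed? Selman and Levesque
\cite{sl89,sl93} proved that Touretzky's semantics is \NP-hard, but to our
knowledge its exact complexity has remained open.

We answer both questions positively. Links with exceptions, and nothing else,
already have the full power of ground disjunctive logic programming. Our
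contributions are as follows.

\begin{itemize}
\item
We translate every ground \DLPI{} program, in polynomial time, into a network
whose extensions under Touretzky's semantics correspond one to one to its
answer sets (Theorem~\ref{thm:prog2net}). The network has cycles. An acyclic
one suffices if the answer sets are matched with those extensions that support
a designated conclusion.
\item
We give a polynomial-time one-to-one translation in the other direction, for
all networks, including cyclic ones with infinite extensions
(Theorem~\ref{thm:net2prog}). Both translations also work for double chaining
with off-path preemption.
\item
We classify the complexity of reasoning on acyclic networks for all
combinations of the three choices above, as defined in
Section~\ref{sec:semantics}. The results are in Table~\ref{tab}. In particular,
upward chaining with Touretzky's preemption is \PSPACE-complete, although the
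conclusions of \emph{some} extension can be found in polynomial time.
\item
We derive limits on polynomial-time encodings in ground programs
(Corollary~\ref{cor:limits}). Double chaining cannot be encoded without
disjunction unless $\NP=\CONP$. Upward on-path inheritance cannot be encoded
in \DLPI{} unless $\PSPACE=\Sig$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Chaining & Preemption & Brave & Cautious & Skeptical\\
\hline
upward & off-path & \NP & \CONP & in P\\
double & off-path & \Sig & \Pii & \Del\\
double & on-path (Touretzky's system) & \Sig & \Pii & \Del\\
upward & on-path & \PSPACE & \PSPACE & \PSPACE\\
\hline
\end{tabular}
\caption{Reasoning on acyclic networks. All entries except ``in P'' are
completeness results. The first row is essentially known.}
\label{tab}
\end{table}

Sections~\ref{sec:syntax} and~\ref{sec:semantics} define networks and their
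semantics. Section~\ref{sec:kr} contains the main construction, which
represents logic programs by networks. Section~\ref{sec:complexity} proves the
complexity results, and Section~\ref{sec:related} compares them with earlier
work. Section~\ref{sec:impl} translates networks into programs, and
Section~\ref{sec:conclusion} concludes.

\section{Syntax of Inheritance Networks}\label{sec:syntax}

A \emph{network} $\Gamma$ consists of a finite set of \emph{nodes} and a set of
\emph{links} between distinct nodes. A link is \emph{positive}, written
$x\to y$, or \emph{negative}, written $x\nto y$. There is at most one link from
$x$ to $y$. If $x\to y$, then $x$ is a \emph{predecessor} of $y$ and $y$ is a
\emph{successor} of $x$; these two terms always refer to positive links. The
network is \emph{acyclic} if the directed graph of all its links is acyclic.

A \emph{path} is a sequence $\sigma=x_0x_1\cdots x_n$ of nodes, $n\ge1$, with a
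link from each node to the next, such that all links except possibly the last
are positive. Nodes may repeat. The \emph{sign} of $\sigma$ is the sign of its
last link. Links are the paths with $n=1$, and the other paths are
\emph{compound}. The \emph{subpaths} of $\sigma$ are the paths $x_i\cdots x_j$
with $i<j$. They are \emph{prefixes} if $i=0$ and \emph{suffixes} if $j=n$.

The \emph{conclusion} of $\sigma$ is $x_0\Rightarrow x_n$ if $\sigma$ is
positive and $x_0\nRightarrow x_n$ if it is negative. These two conclusions are
\emph{opposite}. A set $\Phi$ of paths \emph{supports} the conclusions of its
members, and $C(\Phi)$ denotes the set of these conclusions.

\begin{example}\label{ex:basic}
The Royal Elephant network has the links
\[
\mathit{clyde}\to\mathit{royal}\to\mathit{elephant}\to\mathit{gray},\qquad
\mathit{clyde}\to\mathit{elephant},\qquad \mathit{royal}\nto\mathit{gray}.
\]
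The Nixon Diamond has the links
$\mathit{nixon}\to\mathit{quaker}\to\mathit{pacifist}$ and
$\mathit{nixon}\to\mathit{republican}\nto\mathit{pacifist}$.
\end{example}

\section{Semantics of Inheritance Networks}\label{sec:semantics}

The definitions follow \cite{tour86,tht87,sl93,horty94}. Let $\Phi$ be a set of
paths of $\Gamma$ and let $\sigma=x_0\cdots x_n$ be a compound path.

\begin{definition}
The path $\sigma$ is \emph{upward chained} in $\Phi$ if
$x_0\cdots x_{n-1}\in\Phi$. It is \emph{doubly chained} if, in addition,
$x_1\cdots x_n\in\Phi$. It is \emph{contradicted} if $\Phi$ supports the
opposite of its conclusion.
\end{definition}

\begin{definition}
A node $y$ is an \emph{on-path intermediary} of $\sigma$ in $\Phi$ if it is one
of $x_0,\dots,x_{n-1}$, or if it is one of the $y_j$ in a positive path
\[
x_0\cdots x_i\,y_1\cdots y_m\,x_{i+1}\in\Phi\qquad(0\le i\le n-2).
\]
Such a path is a \emph{detour} around the link $x_i\to x_{i+1}$. A node is an
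\emph{off-path intermediary} if it lies on a positive path in $\Phi$ from $x_0$
to $x_{n-1}$, end nodes included. In either sense, $\sigma$ is \emph{preempted}
if some intermediary has a link to $x_n$ whose sign is opposite to that of
$\sigma$.
\end{definition}

For a chained path, $x_0$ is an intermediary in both senses. If $\Phi$ is
closed under prefixes, it supports $x_0\Rightarrow y$ for every intermediary
$y\neq x_0$.

\begin{definition}\label{def:ext}
Fix a form of chaining and a form of preemption. A set $\Phi$ is an
\emph{extension} of $\Gamma$ if it consists of exactly the links of $\Gamma$
and the compound paths that are chained, not contradicted and not preempted in
$\Phi$. A network with exactly one extension is \emph{unambiguous}.
\end{definition}

Touretzky's semantics is double chaining with on-path preemption, and its
extensions are his grounded expansions.\footnote{Touretzky also tests the
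prefixes of $\sigma$ for contradiction and admits detours around the last link.
Neither matters in an extension: a prefix belonging to it is not contradicted,
and a detour around the last link through a preempting node would itself be
preempted. We do not consider his ``no conclusion'' links. Double chaining is
also called coupled or downward inheritance.}
Every extension is closed under prefixes. Under double chaining it is closed
under all subpaths.

\begin{example}
In Example~\ref{ex:basic}, the node \emph{royal} is an intermediary, in both
senses, of the path \emph{clyde elephant gray}. So this path is preempted, and
the unique extension supports $\mathit{clyde}\nRightarrow\mathit{gray}$. The
Nixon Diamond has two extensions, one for each of its compound paths.
\end{example}

\subsection*{Acyclic Networks}

Number the nodes of an acyclic network so that all links lead to larger
numbers. List the pairs $(x,t)$ with $x<t$ by nondecreasing $t-x$. Whether a
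path from $x$ to $t$ is chained or preempted in $\Phi$ depends only on the
members of $\Phi$ that belong to earlier pairs. Call the path a
\emph{candidate} if it is a link, or is chained and not preempted.

A \emph{run} builds a set of paths pair by pair. At each pair that has
candidates, it selects a sign that occurs among them and \emph{admits} all
candidates of that sign. The following fact is standard.

\begin{lemma}\label{lem:run}
The extensions of an acyclic network are exactly the results of runs. If there
is a link from $x$ to $t$, all candidates for $(x,t)$ have the sign of that
link.
\end{lemma}

\begin{proof}
A link from $x$ to $t$ preempts every chained path from $x$ to $t$ of the other
sign, which proves the second claim. In an extension, the members from $x$ to
$t$ are candidates. They have a single sign, since otherwise a compound one
would be contradicted. Every remaining candidate must be contradicted by them.
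Hence, if there are candidates, the members are all the candidates of one sign
that occurs. Conversely, such a selection satisfies Definition~\ref{def:ext}
for the paths from $x$ to $t$.
\end{proof}

The \emph{skeptical run} admits all candidates of a pair if they have the same
sign, and none otherwise. Its result is the \emph{(directly) skeptical
extension}. On an unambiguous acyclic network, candidates of both signs never
occur, so the skeptical extension is the unique extension.

\subsection*{A Local Description of Double Chaining}

An extension can be exponentially large, or infinite if there are cycles. We
show that under double chaining it is determined by polynomially many bits.

A \emph{signature} is a pair $S=(C,T)$, where $C$ is a set of conclusions and
$T$ is a set of triples of nodes. Let $T(\Phi)$ be the set of triples $(x,y,t)$
such that $y$ lies on a positive path in $\Phi$ from $x$ to $t$, end nodes
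included. Put $\sig(\Phi)=(C(\Phi),T(\Phi))$.

A compound path $\sigma=x_0\cdots x_n$ is \emph{barred by $T$} if some node $y$
has a link to $x_n$ of the sign opposite to that of $\sigma$, and
\[
(x_0,y,x_1)\in T\quad\text{(on-path case)},\qquad
(x_0,y,x_{n-1})\in T\quad\text{(off-path case)}.
\]
It is \emph{barred by $S$} if it is barred by $T$ or the opposite of its
conclusion is in $C$. Let $\Phi_S$ be the set of paths with no subpath barred
by $S$.

\begin{lemma}\label{lem:local}
Let $\Phi$ be closed under subpaths and let $\sigma$ be doubly chained in
$\Phi$. If $\sigma$ is barred by $T(\Phi)$, then it is preempted. If $\sigma$
is preempted, then some suffix of $\sigma$, possibly $\sigma$ itself, is barred
by $T(\Phi)$.
\end{lemma}

\begin{proof}
The first claim, and the off-path case of the second, restate the definitions.
Let $y$ be an on-path intermediary that preempts $\sigma$. Then $y\ne x_{n-1}$,
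because there is only one link from $x_{n-1}$ to $x_n$. So for some $i\le n-2$,
either $y=x_i$ or $y$ is one of the $y_j$ of a detour around $x_i\to x_{i+1}$.
In both cases closure under subpaths gives $(x_i,y,x_{i+1})\in T(\Phi)$. Thus
$x_i\cdots x_n$ is barred.
\end{proof}

\begin{proposition}\label{prop:sig}
Under double chaining, with either preemption, $\sig$ is a bijection from the
extensions of any network onto the signatures $S$ with $S=\sig(\Phi_S)$. Given
$\Gamma$, an arbitrary signature $S$, and a conclusion or a triple, deciding
whether the latter occurs in $\sig(\Phi_S)$ is in \NP.
\end{proposition}

\begin{proof}
For the first claim it suffices to show that $\Phi$ is an extension iff
$\Phi=\Phi_S$ for $S=\sig(\Phi)$. Both conditions imply that $\Phi$ contains
the links and is closed under subpaths, so we may assume this. By
Lemma~\ref{lem:local}, a chained path barred by $S$ is contradicted or
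preempted, and a chained path that is contradicted or preempted has a suffix
barred by $S$.

If $\Phi$ is an extension, no member is barred, so $\Phi\subseteq\Phi_S$. The
inclusion $\Phi_S\subseteq\Phi$ follows by induction on the length of paths.
Now let $\Phi=\Phi_S$. A compound member is chained and has no barred suffix,
so it is neither contradicted nor preempted. A chained path that is neither
contradicted nor preempted is not barred, and its proper subpaths are in
$\Phi_S$. Hence it is in $\Phi_S$, and $\Phi$ is an extension.

For the second claim, observe that being barred depends only on the first and
the last link of a path. So a path belongs to $\Phi_S$ whenever its links form
a subsequence of the links of a member of $\Phi_S$. If a link occurs twice in a
member, we can therefore delete everything from its first occurrence up to, but
not including, its second. This preserves the conclusion. If $\Gamma$ has
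$\ell$ links, each conclusion of $\Phi_S$ thus has a witness with at most
$\ell$ links. For a triple $(x,y,t)$, shorten the parts before and after $y$
separately to get a witness with at most $2\ell$ links. A witness can be
checked in polynomial time.
\end{proof}

\section{Knowledge Representation with Inheritance Networks}\label{sec:kr}

By Proposition~\ref{prop:sig}, extensions are the solutions of a system of
equations whose right-hand sides are \NP{} predicates. In this section we prove
the converse: every such system can be represented by a network.

\begin{definition}
A \emph{system} $\Sys$ has a finite set $Z$ of Boolean \emph{variables}, each of
which is \emph{free} or \emph{defined}. A defined variable $z$ has a CNF formula
$\varphi_z$ over $Z$ and a private set $Y_z$ of \emph{auxiliary atoms}. A
\emph{solution} is an assignment $\alpha:Z\to\{0,1\}$ such that, for each
defined $z$,
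\[
\alpha(z)=1\quad\text{iff}\quad\varphi_z(\alpha,Y_z)\text{ is satisfiable.}
\]
We say that $z$ \emph{reads} $y\in Z$ if $y$ occurs in $\varphi_z$. The system
is \emph{acyclic} if this relation has no directed cycle.
\end{definition}

\begin{theorem}\label{thm:sim}
From a system $\Sys$ one can construct in polynomial time a network
$\Gamma_\Sys$ and conclusions $\kappa_z$, $z\in Z$, with the following property.
Under double chaining, with either preemption, the map $\Phi\mapsto\alpha_\Phi$
given by
\[
\alpha_\Phi(z)=1\quad\text{iff}\quad\kappa_z\in C(\Phi)
\]
is a bijection from the extensions of $\Gamma_\Sys$ onto the solutions of
$\Sys$. If $\Sys$ is acyclic, so is $\Gamma_\Sys$.
\end{theorem}

\subsection*{The Construction}

We first bring $\Sys$ into a normal form. Add to each $\varphi_z$ a clause
consisting of a fresh auxiliary atom, so that there is at least one clause. For
each occurrence of a literal $y$ or $\neg y$ with $y\in Z$, introduce fresh
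defined variables $y_1,\dots,y_k$ with $\varphi_{y_1}=\neg y$ and
$\varphi_{y_{i+1}}=\neg y_i$, and replace the literal by $\neg y_k$. Take $k=3$
for the literal $y$ and $k=4$ for $\neg y$. The new variables are determined by
the old ones, and the solutions and acyclicity are preserved. We may therefore
assume:
\begin{quote}
Variables of $Z$ occur only negatively. The reading relation, viewed as an
undirected multigraph, has no cycle of length $1$, $2$ or $3$.
\end{quote}

The network has a block for each variable $z$, leading from a node $u_z$ to a
node $f_z$. For defined $z$, a path crosses the block by selecting one literal
from each clause of $\varphi_z$. Preemption prevents it from selecting
complementary literals. Near its start, the path uses a link $v_z\to q_z$. The
detours around this link run through the blocks of the variables $y$ that $z$
reads. If the block of $y$ can be crossed, then $f_y$ becomes an intermediary
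and preempts the selection of $\neg y$. In this way a redundant link performs
negation as failure of an \NP{} query.

An \emph{index} is a variable $z$, an occurrence $c$ of a literal in some
$\varphi_z$, or a symbol $z^*$ with $z$ defined. The network $\Gamma_\Sys$ has
the following nodes and links.
\begin{enumerate}
\item[(N1)] For each index $i$: $u_i\to v_i\to h_i$ and $u_i\nto h_i$.
\item[(N2)] For each variable $z$: $v_z\to q_z\to r_z$.
\item[(N3)] For each free $z$: $h_z\nto r_z$. We put $f_z=r_z$ and call
$v_zq_zr_z$ the \emph{choice path} of $z$.
\item[(N4)] For each defined $z$ with $m$ clauses there are \emph{junctions}
$j_{z,0}=r_z,\ j_{z,1},\ \dots,\ j_{z,m}=f_z$. For each occurrence $c$ in the
$k$-th clause: $j_{z,k-1}\to u_c$, $v_c\to j_{z,k}$ and $h_c\to j_{z,k}$.
\item[(N5)] For each defined $z$: $v_{z^*}\to q_z$ and $h_{z^*}\to q_z$. For
each $y$ read by $z$: $h_z\to u_y$ and $f_y\to u_{z^*}$.
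\item[(N6)] The \emph{gates} are the links $u_c\to v_c$ for occurrences $c$,
and the links $q_z\to r_z$ for defined $z$. A node $g$ is made to \emph{guard} a
gate $s\to t$ by the links $g\to s$ and $g\nto t$; the first is called a
\emph{guard link}. The guards are as follows.
\begin{itemize}
\item $h_c$ guards $u_d\to v_d$ if $c$ and $d$ are occurrences of complementary
auxiliary literals and $c$ is in an earlier clause than $d$.
\item $f_y$ guards $u_c\to v_c$ if $c$ is an occurrence of $\neg y$, $y\in Z$.
\item $h_{z^*}$ guards $q_z\to r_z$. (This guard link is already in (N5).)
\end{itemize}
\end{enumerate}
Let $\kappa_z$ be the conclusion $u_z\Rightarrow f_z$.

The \emph{block} $B_z$ consists of $u_z,v_z,q_z,r_z$, the junctions of $z$, and
the nodes $u_c,v_c,h_c$ for the occurrences $c$ in $\varphi_z$. Blocks are
disjoint, the links inside a block form no cycle, and $h_z$ is in no block. The
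first node of a gate is an \emph{entrance}. A gate is the only positive link
leaving its entrance and the only positive link into its last node. The only
predecessor of $h_i$ is $v_i$, and the only predecessor of $v_i$ is $u_i$. A
node is \emph{open} if no negative link enters it. All nodes other than the
$h_i$, the $v_c$ and the $r_z$ are open.

Suppose that $\Sys$ is acyclic, and number its variables $z_1,\dots,z_n$ so
that each reads only earlier ones. List the nodes $u_z,v_z,h_z$ for
$z=z_n,\dots,z_1$. Then, for $z=z_1,\dots,z_n$, list
$u_{z^*},v_{z^*},h_{z^*}$ (if present), followed by $q_z,r_z$ and the rest of
$B_z$ clause by clause. All links go forward in this list, so $\Gamma_\Sys$ is
acyclic.

\subsection*{Correctness}

We describe the positive paths of an extension by forbidden pairs of nodes. The
\emph{static pairs} are
\begin{itemize}
\item $(g,t)$, for every negative link $g\nto t$, and
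\item $(v_i,t)$, whenever $h_i$ guards a gate that ends in $t$.
\end{itemize}
The \emph{dynamic pairs} are
\begin{itemize}
\item $(v_z,v_c)$, where $c$ is an occurrence in $\varphi_z$ of some $\neg y$
with $y\in Z$, and
\item $(v_z,r_z)$, where $z$ is free.
\end{itemize}
No positive link joins a static or dynamic pair, and the second node of such a
pair is never open. A path $x_0\cdots x_n$ \emph{avoids} a set of pairs if no
$(x_i,x_j)$ with $i<j$ is in the set. A positive path is \emph{tame} if it
avoids the static pairs. Since $(u_i,h_i)$ is static,
\begin{equation}\label{eq:hidden}
\text{the only tame path ending in $h_i$ is the link $v_ih_i$.}
\end{equation}

\begin{lemma}\label{lem:confine}
Let $\sigma$ be a tame path ending at a node of $B_z$ that is not an entrance.
Then $\sigma$ uses no guard link. Moreover, either $\sigma$ lies in $B_z$, or it
has the form $h_w\rho$ or $v_wh_w\rho$, where $w$ reads $z$ and $\rho$ is a
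sequence of nodes of $B_z$ starting with $u_z$.
\end{lemma}

\begin{proof}
Whenever $\sigma$ visits an entrance, it continues through the gate. Hence it
uses neither a guard link nor a link $v_{w^*}\to q_w$, since either would
produce a static pair. The only other positive links that enter $B_z$ from
outside are the links $h_w\to u_z$, where $w$ reads $z$. If $\sigma$ does not
lie in $B_z$, consider its last entry into $B_z$ and apply \eqref{eq:hidden} to
the part before it.
\end{proof}

For a set $D$ of dynamic pairs, let $\Psi_D$ be the set of tame paths that
avoid $D$.

\begin{lemma}\label{lem:eval}
Let $D$ be a set of dynamic pairs.
\begin{enumerate}
\item[(a)] For free $z$, $\Psi_D$ supports $\kappa_z$ iff $(v_z,r_z)\notin D$.
\item[(b)] For defined $z$, $\Psi_D$ supports $\kappa_z$ iff one can select an
occurrence from each clause of $\varphi_z$ so that no two are complementary and
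no selected $c$ has $(v_z,v_c)\in D$.
\item[(c)] If $w$ reads $z$, then $\Psi_D$ supports $v_w\Rightarrow f_z$ iff it
supports $\kappa_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:confine}, a tame path from $u_z$ to $f_z$ lies in $B_z$. By
\eqref{eq:hidden}, it visits no $h_c$. So it is $u_zv_zq_zr_z$ if $z$ is free.
If $z$ is defined, it is
\[
u_z\,v_z\,q_z\,r_z\;u_{c_1}v_{c_1}j_{z,1}\;\cdots\;u_{c_m}v_{c_m}j_{z,m}
\]
with $c_k$ in the $k$-th clause. The only static or dynamic pairs that can
occur on these paths are $(v_z,r_z)$ in the free case, and $(v_{c_k},v_{c_l})$
and $(v_z,v_{c_k})$ in the defined case. This proves (a) and (b).

By Lemma~\ref{lem:confine}, a tame path from $v_w$ to $f_z$ is $v_wh_w\rho$ with
$\rho$ a path in $B_z$ from $u_z$ to $f_z$. Prefixing $v_wh_w$ to such a path
creates no forbidden pair. Indeed, $w$ is defined, so no pair begins with
$h_w$, and the pairs that begin with $v_w$ end in $B_w\neq B_z$. This
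proves (c).
\end{proof}

Call a set $\Phi$ of paths \emph{regular} if it contains all links, is closed
under subpaths, and satisfies
\begin{equation}\label{eq:open}
\text{if $\tau\in\Phi$ is positive and ends in $s$, and $s\to t$ with $t$ open,
then $\tau t\in\Phi$.}
\end{equation}
Let $D(\Phi)$ consist of the following dynamic pairs:
\begin{itemize}
\item $(v_z,v_c)$, if $c$ is an occurrence of $\neg y$ in $\varphi_z$ and
$\Phi$ supports $v_z\Rightarrow f_y$;
\item $(v_z,r_z)$, if $z$ is free and its choice path is not in $\Phi$.
\end{itemize}

\begin{lemma}\label{lem:preempt}
Let $\Phi$ be regular, and let $\sigma$ be a positive compound path from $x$ to
$t$ that is doubly chained in $\Phi$.
\begin{enumerate}
\item[(a)] If $(x,t)$ is static, then $\sigma$ is preempted in both senses.
\end{enumerate}
Suppose further that all positive members of $\Phi$ are tame and that $\sigma$
is not a choice path.
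\begin{enumerate}
\item[(b)] If $(x,t)\in D(\Phi)$, then $\sigma$ is preempted in both senses.
\item[(c)] If $\sigma$ is contradicted, or preempted in either sense, then
$(x,t)$ is static or belongs to $D(\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x\nto t$, then $x$ itself preempts $\sigma$. Otherwise $x=v_i$, where
$h_i$ guards a gate $s\to t$, and this gate is the last link of $\sigma$. The
node $v_i$ has two successors: $h_i$, and an open node $b$ with $h_i\to b$. If
the second node of $\sigma$ is $h_i$, then $h_i$ is an on-path intermediary. If
it is $b$, the same holds because $v_ih_ib\in\Phi$ by \eqref{eq:open}. Also
$v_ih_is\in\Phi$ by \eqref{eq:open}, so $h_i$ is an off-path intermediary. Since
$h_i\nto t$, the claim follows.

For (b) and (c) we need two observations. Recall that every proper subpath of
$\sigma$ is in $\Phi$ and is therefore tame.

\emph{Claim 1. The pair $(x,t)$ is not $(v_z,r_z)$ with $z$ free.}
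Otherwise $\sigma$ without its last link is a tame path from $v_z$ to $q_z$. As
$z$ is free, $q_z$ is not an entrance. By Lemma~\ref{lem:confine} this path lies
in $B_z$, so it is a single link and $\sigma$ is the choice path.

\emph{Claim 2. Let $t=v_c$, where $c$ is an occurrence of $\neg y$ in
$\varphi_z$ and $y\in Z$. If $x\ne f_y$, then either $\sigma$ lies in $B_z$, or
$x\in\{v_w,h_w\}$ for some $w$ that reads $z$.}
The path $\sigma$ ends with $s\,u_cv_c$, where $s$ is $f_y$ or a junction of
$z$. The path $f_yu_cv_c$ is not tame, so $s=f_y$ would imply
$\sigma=f_yu_cv_c$ and $x=f_y$. Hence $s$ is a junction. Now either
$\sigma=s\,u_cv_c$, or Lemma~\ref{lem:confine} applies to the prefix ending
in $s$.

(b) By Claim 1, $(x,t)=(v_z,v_c)$ for an occurrence $c$ of $\neg y$ in
$\varphi_z$, and $\Phi$ contains a positive path $\tau$ from $v_z$ to $f_y$.
Since $z$ does not read itself, Claim 2 shows that $\sigma$ lies in $B_z$. Its
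first link is therefore $v_z\to q_z$. By \eqref{eq:open}, $\Phi$ contains both
$\tau\,u_{z^*}v_{z^*}q_z$ and $\tau\,u_c$. The first path makes $f_y$ an on-path
intermediary and the second makes it an off-path intermediary. As
$f_y\nto v_c$, the path $\sigma$ is preempted.

(c) There is a node $g$ with $g\nto t$ such that $g=x$ or $\Phi$ supports
$x\Rightarrow g$. If $g=x$, the pair is static. So assume $g\neq x$. There are
three kinds of negative links.

Suppose $g=u_i$ and $t=h_i$. Then $\sigma$ ends with $u_iv_ih_i$, which is not
tame and hence is all of $\sigma$. This contradicts $g\ne x$.

Suppose $g=h_i$. Then $x=v_i$ by \eqref{eq:hidden}. By Claim 1, $i$ is not a
free variable. So $h_i$ guards a gate ending in $t$, and $(x,t)$ is static.

Finally, suppose $g=f_y$ and $t=v_c$, where $c$ is an occurrence of $\neg y$ in
$\varphi_z$. Thus $z$ reads $y$. Claim 2, and Lemma~\ref{lem:confine} applied
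to a path of $\Phi$ from $x$ to $f_y$, give
\begin{align*}
&x\in B_z\quad\text{or}\quad x\in\{v_w,h_w\}\text{ for some $w$ reading $z$},\\
&x\in B_y\quad\text{or}\quad x\in\{v_{w'},h_{w'}\}\text{ for some $w'$ reading $y$}.
\end{align*}
Three of the four combinations imply $z=y$, $w=y$ or $w=w'$. Each of these
gives a cycle of length at most $3$ in the undirected reading relation, which
is excluded. In the remaining combination,
$x\in B_z\cap\{v_{w'},h_{w'}\}$, so $x=v_z$. Then $\Phi$ supports
$v_z\Rightarrow f_y$, and $(x,t)\in D(\Phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For an assignment $\alpha$, let $D_\alpha$ consist of the dynamic pairs
$(v_z,v_c)$ where $c$ is an occurrence of $\neg y$ with $\alpha(y)=1$, and the
pairs $(v_z,r_z)$ where $z$ is free and $\alpha(z)=0$. By Lemma~\ref{lem:eval},
\begin{equation}\label{eq:value}
\Psi_{D_\alpha}\text{ supports }\kappa_z\quad\text{iff}\quad
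\begin{cases}
\alpha(z)=1 & \text{for free $z$,}\\
\varphi_z(\alpha,Y_z)\text{ is satisfiable} & \text{for defined $z$.}
\end{cases}
\end{equation}

\emph{Every extension yields a solution.}
Let $\Phi$ be an extension. A positive path ending in an open node is neither
contradicted nor preempted, so \eqref{eq:open} follows by induction on the
length of $\tau$. Thus $\Phi$ is regular. By Lemma~\ref{lem:preempt}(a) and
closure under subpaths, its positive members are tame.

By Lemma~\ref{lem:preempt}, a positive compound path other than a choice path
belongs to $\Phi$ iff it is chained and its end nodes form neither a static
pair nor a pair in $D(\Phi)$. For choice paths the same holds by the definition
of $D(\Phi)$. By induction on length, the set of positive members of $\Phi$ is
$\Psi_{D(\Phi)}$. Let $\alpha=\alpha_\Phi$. Parts (a) and (c) of
Lemma~\ref{lem:eval} give $D(\Phi)=D_\alpha$. By \eqref{eq:value}, $\alpha$ is a
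solution.

\emph{The map is injective.}
We have just seen that $\alpha_\Phi$ determines the positive members of $\Phi$.
Whether a negative path is contradicted or preempted depends only on these. So
the negative members are determined as well, by induction on length.

\emph{The map is surjective.}
Let $\alpha$ be a solution. Let the positive members of $\Phi$ be those of
$\Psi_{D_\alpha}$. Add the negative links and then, by induction on length, the
negative compound paths that are chained, not contradicted and not preempted.
The condition of Definition~\ref{def:ext} then holds for all negative paths.
The set $\Phi$ is regular and its positive members are tame. By
\eqref{eq:value} we have $\alpha_\Phi=\alpha$, and by Lemma~\ref{lem:eval}(c)
we have $D(\Phi)=D_\alpha$. Lemma~\ref{lem:preempt} now gives the condition of
Definition~\ref{def:ext} for all positive paths except the choice paths.

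The choice path of a free variable $z$ is chained. It is not preempted, because
the only negative link into $r_z$ comes from $h_z$, which has no successor and
so is not an intermediary. By \eqref{eq:hidden}, the only path that can
contradict it is $\nu=v_zh_zr_z$. The path $\nu$ is chained. By
\eqref{eq:hidden} its only intermediaries are $v_z$ and $h_z$, so it is not
preempted. Hence $\nu\in\Phi$ iff $\Phi$ does not support $v_z\Rightarrow r_z$,
that is, iff $\alpha(z)=0$. So the choice path is contradicted exactly when it
is not in $\Phi$. Therefore $\Phi$ is an extension.
\end{proof}

\subsection*{Representing Disjunctive Programs}

We use three facts about ground \DLPI{} programs from \cite{bfl02}. Deciding
whether an interpretation is an answer set is in \CONP{} (Lemma~1 there).
Deciding whether a literal belongs to some answer set is in \Sig{} (Theorem~1
there). The answer sets of a program with a single object are the consistent
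answer sets of its rules in the sense of \cite{gl91} (Theorem~3 there), so plain
disjunctive programs are a special case.

\begin{theorem}\label{thm:prog2net}
Assume double chaining, with either preemption. From a ground \DLPI{} program
$\gp$ one can construct in polynomial time a network and a conclusion
$\kappa_L$ for each literal $L$ over the atoms of $\gp$, such that
\[
\Phi\ \mapsto\ \{L\mid\kappa_L\in C(\Phi)\}
\]
is a bijection from the extensions onto the answer sets of $\gp$. One can also
construct an acyclic network for which this map is a bijection from the
extensions that support a designated conclusion onto the answer sets.
\end{theorem}

\begin{proof}
Take a free variable for each literal $L$. The assignments that do not describe
an answer set form an \NP{} set. By the Cook--Levin construction, we can define
a variable $b$ that is true exactly for these assignments. Add a variable $w$
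with $\varphi_w=b\wedge\neg w$. Its equation has no solution if $b=1$, and only
the solution $w=0$ if $b=0$. So the solutions correspond one to one to the
answer sets, and Theorem~\ref{thm:sim} applies. For the acyclic version, replace
$w$ by a variable $a$ with $\varphi_a=\neg b$, and designate $\kappa_a$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We consider the following problems for a network $\Gamma$ and a conclusion
$\kappa$.

\smallskip\noindent
\emph{(Brave Reasoning)} Does some extension of $\Gamma$ support $\kappa$?\\
\emph{(Cautious Reasoning)} Does every extension of $\Gamma$ support $\kappa$?\\
\emph{(Skeptical Reasoning)} For acyclic $\Gamma$, does the skeptical extension
support $\kappa$?\\
\emph{(Existence)} Does $\Gamma$ have an extension?

\subsection{Double Chaining}

\begin{theorem}\label{thm:sigma}
Under double chaining, with either preemption, Brave Reasoning is \Sig-complete
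and Cautious Reasoning is \Pii-complete, both on arbitrary and on acyclic
networks. Existence is \Sig-complete on arbitrary networks.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sig}, we can guess a signature $S$ and verify with an
\NP{} oracle that it is the signature of an extension. It remains to look up
$\kappa$ in $S$. This gives all the upper bounds.

Deciding $\exists X\,\forall Y\,\neg\varphi(X,Y)$, with $\varphi$ in CNF, is
\Sig-complete \cite{stock76}. Form the acyclic system with free variables $X$
and two defined variables $b$ and $a$, where $\varphi_b=\varphi$, $Y_b=Y$ and
$\varphi_a=\neg b$. By Theorem~\ref{thm:sim}, the formula is true iff some
extension supports $\kappa_a$, and it is false iff every extension supports
$\kappa_b$. After adding $w$ with $\varphi_w=b\wedge\neg w$, the formula is true
iff there is an extension.
\end{proof}

\begin{theorem}\label{thm:delta}
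Under double chaining, with either preemption, Skeptical Reasoning on acyclic
networks is \Del-complete. Hardness holds already for unambiguous acyclic
networks, on which the three forms of reasoning coincide.
\end{theorem}

\begin{proof}
For the upper bound we carry out the skeptical run, storing only a signature
$S=(C,T)$, which is initially empty. At each pair, we add to $C$ the
conclusions of all candidates, and we add to $T$ the triples of the admitted
positive paths. We claim that when the pair $(x,t)$ is reached:
\begin{enumerate}
\item[(i)] the admitted paths are the members of $\Phi_S$ that belong to earlier
pairs;
\item[(ii)] the candidates for $(x,t)$ are the members of $\Phi_S$ from $x$ to
$t$.
\end{enumerate}
Assume (i). The admitted paths are closed under subpaths, and a compound path
from $x$ to $t$ is chained iff none of its proper subpaths is barred. By
Lemma~\ref{lem:local}, such a path is preempted iff it is barred by $T$. Since
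$C$ has no conclusion about $(x,t)$ yet, (ii) follows.

If the candidates have both signs, none of them is a link
(Lemma~\ref{lem:run}), and the update of $C$ bars all of them. Otherwise it bars
none. It does not affect earlier pairs, and the update of $T$ affects only later
pairs. So (i) is preserved. By Proposition~\ref{prop:sig}, we can update first
$C$ and then $T$ with polynomially many \NP{} queries. One more query decides
whether the final set $\Phi_S$ supports $\kappa$.

For hardness, we use the \Del-complete problem of deciding whether $y_n=1$ in
the lexicographically greatest model of a satisfiable CNF formula
$\varphi(y_1,\dots,y_n)$ \cite{krentel88}. Define $z_1,\dots,z_n$ by
\[
\varphi_{z_i}=\varphi(z_1,\dots,z_{i-1},y_i,\dots,y_n)\wedge y_i,
\]
with private copies of the auxiliary atoms $y_i,\dots,y_n$. This system is
acyclic, and its only solution is the greatest model. By
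Theorem~\ref{thm:sim}, its network is acyclic and unambiguous, and the
extension supports $\kappa_{z_n}$ iff $y_n=1$ in that model.
\end{proof}

\subsection{Upward Chaining}

Under upward chaining, the conclusions of \emph{one} extension of an acyclic
network are easy to find, in line with \cite{sl89}. At the pair $(x,t)$, take the
least node $y$ that has a link to $t$ and either equals $x$ or has
$x\Rightarrow y$ already supported. If there is no such node, there is no
candidate. Otherwise the link from $y$ to $t$ ends a candidate, because the
intermediaries of a chained path with this last link are all at most $y$. So a
run may always select the sign of that link.

This shortcut does not tell us which other selections are possible. With
on-path preemption that question is much harder than under double chaining.
Lemma~\ref{lem:local} is no longer available, since a detour may be accepted
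after one prefix and rejected after another. A prefix can therefore pass a
truth assignment to nested detours.

\begin{theorem}\label{thm:pspace}
Under upward chaining with on-path preemption, Brave, Cautious and Skeptical
Reasoning on acyclic networks are \PSPACE-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} A run, or the skeptical run, is described by a table that
gives the admitted sign, if any, for each pair. Given a table, a path is
admitted iff it is a candidate of the listed sign. To test whether a path is a
candidate, we enumerate its possible detours, and recursively test them and its
longest proper prefix for admission. Each recursive call concerns a path with a
smaller last node. So the depth is at most the number of nodes, and polynomial
space suffices. Hence we can compute, in polynomial space, which signs occur
among the candidates of each pair. This lets us fill in the table of the
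skeptical run, or enumerate all tables and recognize those that describe runs.

\emph{Hardness.} Deciding
$\exists p_1\forall p_2\cdots\exists p_{n-1}\forall p_n\,\varphi$, with $n$ even
and $\varphi$ a CNF formula with $m\ge1$ clauses, is \PSPACE-complete
\cite{stock76}. The formula is equivalent to $F_1$, where
\[
F_{n+1}=\varphi,\qquad F_k=\exists p_k\,\neg F_{k+1}\quad(1\le k\le n).
\]
The network has nodes $a,e,g$; nodes $s_1,\dots,s_{n+1}$, $b_2,\dots,b_{n+1}$
and $c_1,\dots,c_{n+1}$; a node for each literal $p_k$ and $\neg p_k$; a further
node for each occurrence of a literal in $\varphi$; and junctions
$j_0=s_{n+1},\ j_1,\ \dots,\ j_m=c_{n+1}$. Let $N$ consist of the occurrence
nodes and $c_1,\dots,c_n$. The links are:
\begin{enumerate}
\item[(U1)] $a\to s_1$, and $s_k\to\ell\to s_{k+1}$ for
$\ell\in\{p_k,\neg p_k\}$ and $1\le k\le n$;
\item[(U2)] $j_{i-1}\to o\to j_i$ for each occurrence $o$ in the $i$-th clause,
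and $\ell\nto o$ if $o$ is an occurrence of the complement of $\ell$;
\item[(U3)] $s_k\to b_k$, \ $c_k\to b_k$, \ $b_k\to c_{k-1}$ and
$c_k\nto c_{k-1}$, for $2\le k\le n+1$;
\item[(U4)] $c_1\to g$, \ $a\to e$ and $e\nto g$;
\item[(U5)] $a\to d$ and $e\to d$, for each $d\in N$.
\end{enumerate}
The network is acyclic. To see this, list $a,e$, then the other nodes of (U1)
and (U2) from $s_1$ to $c_{n+1}$, and then $b_{n+1},c_n,\dots,b_2,c_1,g$.

Let $\Phi$ be the result of any run or of the skeptical run. Negative links
enter only $N\cup\{g\}$, and $a$ has a positive link to every node of $N$. By
Lemma~\ref{lem:run}, no pair $(a,t)$ with $t\ne g$ has a negative candidate.
Therefore a positive compound path from $a$ to $t\neq g$ is in $\Phi$ iff it is
chained and not preempted. In particular, $\Phi$ contains every path
\[
\pi=a\,s_1\,\ell_1\,s_2\cdots\ell_{k-1}\,s_k
\qquad(1\le k\le n+1,\ \ \ell_i\in\{p_i,\neg p_i\}),
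\]
since no negative link enters its nodes. Note also that each positive link in
(U1) and (U2) is the only positive path between its end nodes, so there are no
detours around it.

\emph{Claim. The path $\pi$ is a prefix of a positive member of $\Phi$ ending
in $c_k$ iff $F_k$ is true under the assignment $\ell_1,\dots,\ell_{k-1}$.}

We use downward induction on $k$. For $k=n+1$, a continuation of $\pi$ to
$c_{n+1}$ selects one occurrence from each clause. It uses only links of (U1)
and (U2), so all intermediaries lie on the path itself. It belongs to $\Phi$ iff
no selected occurrence is the complement of some $\ell_i$. Such a selection
exists iff the assignment satisfies $\varphi$.

Let $k\le n$. A positive continuation of $\pi$ to $c_k$ begins with
$\pi'=\pi\,\ell_k\,s_{k+1}$ for some $\ell_k$, and ends with $b_{k+1}c_k$. If
it enters $b_{k+1}$ from $c_{k+1}$, it is preempted by $c_{k+1}\nto c_k$.
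Otherwise it is $\pi'\,b_{k+1}\,c_k$. This path is chained, as no negative link
enters $b_{k+1}$. It is preempted iff $c_{k+1}$ lies on a detour around
$s_{k+1}\to b_{k+1}$, that is, iff $\Phi$ contains a path
$\pi'\cdots c_{k+1}b_{k+1}$. This holds iff $\Phi$ contains a positive path
$\pi'\cdots c_{k+1}$. By induction, that is the case iff $F_{k+1}$ is true under
$\ell_1,\dots,\ell_k$. So $\pi$ has a continuation to $c_k$ in $\Phi$ iff some
$\ell_k$ makes $F_{k+1}$ false. This proves the claim.

Now consider the pair $(a,g)$. The negative path $a\,e\,g$ is always a
candidate. A chained positive path to $g$ that begins with $a\to e$ is preempted
by $e\nto g$. So is one that begins with $a\to d$ for $d\in N$, because the
detour $a\,e\,d$ is in $\Phi$. One that begins with $a\to s_1$ is not
preempted, since $e$ is not an intermediary of it. By the claim, there is a
positive candidate iff $F_1$ is true.

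By Lemma~\ref{lem:run}, the following are therefore equivalent: $F_1$ is true;
some extension supports $a\Rightarrow g$; not every extension supports
$a\nRightarrow g$; the skeptical extension does not support $a\nRightarrow g$.
As \PSPACE{} is closed under complement, all three problems are \PSPACE-hard.
\end{proof}

The remaining row of Table~\ref{tab} is essentially known
\cite{htt90,sl93,ywy99}. We include a proof for the present definitions.

\begin{proposition}\label{prop:offpath}
Under upward chaining with off-path preemption, on acyclic networks, Brave
Reasoning is \NP-complete, Cautious Reasoning is \CONP-complete, and Skeptical
Reasoning is polynomial.
\end{proposition}

\begin{proof}
Whether a chained path from $x$ is admitted depends only on $x$ and on its last
link. So the admitted paths from $x$ are all the paths from $x$ in a certain
subnetwork. Each step of a run then reduces to reachability tests, which gives
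the upper bounds.

For hardness, take a circuit of NOR gates and a new node $a$. For each input
$p$ add a diamond $a\to b_p\to p$, $a\to b'_p\nto p$. For each circuit gate $g$
add $a\to u_g\to g$, together with $y\to u_g$ and $y\nto g$ for each argument
$y$ of $g$. A run decides each $a\Rightarrow p$ freely. It supports
$a\Rightarrow g$ iff it supports $a\Rightarrow y$ for no argument $y$ of $g$.
Brave and Cautious Reasoning about the output thus express satisfiability and
validity of the circuit.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{The Complexity of Path-Based Inheritance}

The closest earlier work is that of Selman and Levesque \cite{sl89,sl93}. They
prove that Touretzky's inheritance is \NP-hard even on unambiguous acyclic
networks, and that hardness persists for the other versions of double chaining.
The idea of using preemption to impose forbidden pairs on a path comes from
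their work, and our static pairs are a variant of it. The encoding of
satisfiability by forbidden pairs goes back to \cite{gmo76}. The new ingredient
in Section~\ref{sec:kr} is the dynamic pairs, by which the outcome of one path
problem determines the forbidden pairs of another. Theorem~\ref{thm:delta}
gives the exact complexity of the unambiguous case that Selman and Levesque
singled out.

They also conclude that tractability can be obtained by upward chaining. A
polynomial algorithm for upward off-path skeptical inheritance is due to Horty,
Thomason and Touretzky \cite{htt90}. Theorem~\ref{thm:pspace} shows that, with
Touretzky's intermediaries, the tractability of finding one extension does not
carry over to the three reasoning tasks considered here, unless
$\mathrm{P}=\PSPACE$. The literature contains further definitions of preemption
and of skepticism; see \cite{horty94,gs08}. Our results concern those of
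Section~\ref{sec:semantics}, in which a preempted path is never reinstated.

\subsection{Translations into Nonmonotonic Formalisms}

Etherington and Reiter \cite{er83} represented networks with explicit
exceptions in default logic, and Etherington \cite{eth87} related this
representation to Touretzky's. Off-path preemption goes back to Sandewall
\cite{sand86}. For Horty's credulous version of it, which uses upward chaining,
Wang, You and Yuan gave polynomial translations into default theories
\cite{wyy97} and into normal logic programs \cite{ywy99}. Horty \cite{horty94}
observed that cyclic networks can lack extensions under that semantics. Dung
and Son \cite{ds01} treat specificity by argumentation.
Corollary~\ref{cor:limits} below shows that polynomial translations into ground
normal programs cannot be extended to the other three combinations of chaining
and preemption, unless $\NP=\CONP$.

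\subsection{Disjunctive Programs with Inheritance}

In \cite{bfl02}, the classes of a network are represented as objects of a
\DLPI{} program and their properties as facts. This gives the intended result
for the Royal Elephant. For the Nixon Diamond it gives no answer set, whereas
the network has two extensions. So that representation does not reproduce
Touretzky's semantics in general. The next section shows that another one does.

\section{Implementation Issues}\label{sec:impl}

\subsection{From Networks to Plain Disjunctive Programs}

\begin{theorem}\label{thm:net2prog}
Assume double chaining, with either preemption. From any network $\Gamma$ one
can construct in polynomial time a ground disjunctive program $DLP(\Gamma)$,
without inheritance, that has an atom $z_\kappa$ for each conclusion $\kappa$.
There is a bijection $\Phi\mapsto M_\Phi$ from the extensions of $\Gamma$ onto
the answer sets of $DLP(\Gamma)$ such that $\kappa\in C(\Phi)$ iff
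$z_\kappa\in M_\Phi$.
\end{theorem}

\begin{proof}
Let $Z$ have one variable for each conclusion and each triple of nodes, so that
assignments to $Z$ are signatures. By Proposition~\ref{prop:sig} and the
Cook--Levin construction, we obtain a system over $Z$, with all variables
defined, whose solutions are the signatures of the extensions.

To make the correspondence one to one, we fix canonical witnesses. Let
$X=Z\cup\bigcup_zY_z$. Call an assignment to $X$ \emph{good} if the following
holds for each $z$, under the given values of $Z$.
\begin{itemize}
\item If $z=1$, then $Y_z$ is the lexicographically least model of $\varphi_z$.
\item If $z=0$, then $\varphi_z$ is unsatisfiable and all atoms of $Y_z$ are
false.
\end{itemize}
Restriction to $Z$ is a bijection from the good assignments onto the solutions.
Being good is a \CONP{} property. So we can construct in polynomial time a DNF
formula $\psi(X,W)$ such that an assignment to $X$ is good iff it satisfies
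$\forall W\,\psi$.

We now apply the saturation technique of Eiter and Gottlob \cite{eg95}. The
program $DLP(\Gamma)$ consists of the rules
\[
\begin{array}{ll}
p\vee\bar p. & \text{for } p\in X\cup W,\\
p\leftarrow\mathit{sat}.\qquad\bar p\leftarrow\mathit{sat}. & \text{for } p\in W,\\
\mathit{sat}\leftarrow\ell_1,\dots,\ell_k. &
\text{for each term $\ell_1\wedge\dots\wedge\ell_k$ of $\psi$, with $\bar p$ for $\neg p$,}\\
\mathit{sat}\leftarrow\mathtt{not}\ \mathit{sat}.
\end{array}
\]
Every answer set contains $\mathit{sat}$, and hence both $p$ and $\bar p$ for
each $p\in W$. By minimality it contains exactly one of $p$ and $\bar p$ for
each $p\in X$, so it describes an assignment to $X$. The reduct by a set of this
form omits the last rule. It has a smaller model iff some assignment to $W$
falsifies $\psi$. Thus the answer sets correspond one to one to the good
assignments.
\end{proof}

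Theorems~\ref{thm:prog2net} and~\ref{thm:net2prog} together give the
equivalence stated in the title.

\subsection{Limits on Translations}

An \emph{encoding} of a network semantics in a class of ground programs is a
polynomial-time map that sends an acyclic network and a conclusion to a program
of the class and a literal. The conclusion must be supported by some extension
iff the literal belongs to some answer set. The map need not be modular, and it
may introduce any auxiliary atoms.

\begin{corollary}\label{cor:limits}
\mbox{}
\begin{enumerate}
\item[(a)] Unless $\NP=\CONP$, double chaining, with either preemption, has no
encoding in disjunction-free ground \DLPI{} programs, and hence none in ground
normal programs. This holds even if the encoding has to be correct only on
unambiguous networks.
\item[(b)] Unless $\PSPACE=\Sig$, upward chaining with on-path preemption has no
encoding in ground \DLPI{} programs. Unless $\PSPACE=\NP$, it has none in
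disjunction-free ones.
\end{enumerate}
\end{corollary}

\begin{proof}
The reduct of a disjunction-free program is a Horn program. So answer sets can
be checked in polynomial time, and brave reasoning is in \NP. By
Theorem~\ref{thm:delta}, an encoding as in (a) would give $\Del\subseteq\NP$,
and thus $\NP=\CONP$. Part (b) follows from Theorem~\ref{thm:pspace}, the same
\NP{} bound, and the \Sig{} bound of \cite{bfl02}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Adding inheritance to disjunctive logic programs was known not to increase
their complexity. We have proved a converse: inheritance networks under
Touretzky's semantics already represent all ground disjunctive programs, and
are represented by them, in polynomial time and one to one.

The design choices of path-based inheritance lead to three different levels of
complexity. On acyclic networks, brave reasoning is \NP-complete for upward
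off-path inheritance, \Sig-complete for double chaining, and \PSPACE-complete
for upward on-path inheritance. We have not classified upward on-path
inheritance on cyclic networks, nor networks that mix strict and defeasible
links.

\end{document}
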